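# A Short Proof of Global Convergence for the Regularized Augmented Lagrangian Method of Zhang and Ni

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Zhang and Ni for their augmented Lagrangian method for equality constrained optimization. The assumptions are theirs: twice continuously differentiable functions, bounded iterates, and bounded positive semidefinite Hessian approximations. The main observation is that the regularization parameter never exceeds a fixed multiple of the penalty parameter. Together with one monotone sequence, this settles the cases of bounded and unbounded penalty parameters directly. In the bounded case, the proof shows that every accumulation point, and not only one, is a KKT point.

## 1. Introduction

The subject of this paper is an algorithm for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

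where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. We write $A(x)$ for the $m\times n$ Jacobian of $c$. A point $x^*$ is a KKT point of (1) if $c(x^*)=0$ and $\nabla f(x^*)$ lies in the range of $A(x^*)^T$.

Augmented Lagrangian (AL) methods go back to Hestenes [1] and Powell [2]. Several later variants take only one step on a quadratic model before they reconsider the multiplier and the penalty parameter. Examples are the trust region methods of Niu and Yuan [3], Wang and Yuan [4], and Curtis et al. [5]. Zhang and Ni [6] replaced the trust region by a quadratic regularization term and adapted a penalty update of Yuan [7]. Related regularized methods with a fixed penalty parameter have since been analyzed by El Bourkhissi and Necoara [8] and Liu et al. [9]. Those analyses assume linearly independent constraint gradients and do not cover the method of [6].

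Let $l(x,\lambda)=f(x)-\lambda^Tc(x)$. Given a multiplier $\lambda_k$ and a penalty parameter $\sigma_k>0$, the method of [6] works with the AL function

$$\Phi_k(x)=l(x,\lambda_k)+\frac{\sigma_k}{2}\|c(x)\|^2. \tag{2}$$

At the iterate $x_k$, this function is modeled by

$$m_k(s)=\Phi_k(x_k)+\tilde g_k^Ts+\frac12 s^T\tilde B_ks+\frac{\mu_k}{2}\|s\|^2, \tag{3}$$

where $\mu_k>0$ is the regularization parameter and

$$\tilde g_k=\nabla\Phi_k(x_k)=g_k-A_k^T\lambda_k+\sigma_kA_k^Tc_k,\qquad \tilde B_k=B_k+\sigma_kA_k^TA_k. \tag{4}$$

Here $g_k=\nabla f(x_k)$, $c_k=c(x_k)$, $A_k=A(x_k)$, and $B_k$ is a symmetric positive semidefinite approximation of $\nabla^2_{xx}l(x_k,\lambda_k)$.

The convergence theorem involves the relaxed constant positive linear dependence condition (RCPLD) of Andreani et al. [10]. For equality constraints it takes the following form.

**Definition 1.** A feasible point $x^*$ of (1) satisfies RCPLD if the rank of $A(x)$ is constant on some neighborhood of $x^*$.

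The main result of [6] consists of Theorems 6, 8, and 12 of that paper and the accompanying lemmas. It states that, for an infinite run with $\{x_k\}$ and $\{B_k\}$ bounded, one of the following occurs.

1. $\sigma_k\to\infty$, $\|c_k\|$ has a positive limit, and $\liminf\|A_k^Tc_k\|=0$.
2. $\sigma_k\to\infty$, $c_k\to0$, and some accumulation point of $\{x_k\}$ either is a KKT point or violates RCPLD.
3. $\{\sigma_k\}$ is bounded, $c_k\to0$, and some accumulation point of $\{x_k\}$ is a KKT point.

The only earlier proof that we know is the one in [6]. It uses six lemmas and six arguments by contradiction, and it imports results from [4] and [10]. We prove the same statement from three short lemmas, with no imported result, and in the third case we replace "some" by "every."

The simplification comes from the bound $\mu_k\le M\sigma_k$, which holds however $\sigma_k$ behaves. When $\sigma_k$ is bounded, it excludes $\mu_k\to\infty$, the possibility that makes the analysis in [6] long. When $\sigma_k$ is unbounded, it shows in one line that the penalty parameter increases only where $\|\tilde g_k\|\le C\|c_k\|$ for a fixed constant $C$.

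The individual tools are known. Bounding a regularization parameter by a smoothness constant is standard in unconstrained optimization [11, 12], and it is done for a fixed penalty parameter in [8]. Shifting and scaling a merit function so that it decreases across penalty updates is also a known device; see, for example, Burke et al. [13]. The step length estimate, the invariance of $\delta_k\sigma_k^2$, and the control of multiplier changes by the thresholds $R_k$, all used below, are adapted from [6]. Our contribution is the way these tools are combined.

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

*Notations.* The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. A limit "along" an infinite index set is the limit of the corresponding subsequence.

## 2. Algorithm

For a trial step $s_k$, the predicted and actual reductions are

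$$\mathrm{Pred}_k=\Phi_k(x_k)-m_k(s_k),\qquad \mathrm{Ared}_k=\Phi_k(x_k)-\Phi_k(x_k+s_k).$$

As in [6, Eq. (18)], the step is only required to satisfy

$$\mathrm{Pred}_k\ge\frac{\|\tilde g_k\|^2}{4\max\{\|\tilde B_k\|,\mu_k\}}. \tag{5}$$

The step $-\tilde g_k/(\|\tilde B_k\|+\mu_k)$ satisfies (5), and therefore so does the minimizer of $m_k$.

Let $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. This ratio is left undefined in [6] when $\mathrm{Pred}_k=0$. In that case (5) gives $\tilde g_k=0$, and then (3) gives $s_k=0$. The model is exact at this step, and we set $\rho_k=1$. This convention does not affect any run in which all the ratios are defined.

**Algorithm 2** (Zhang and Ni [6]).

*Step 0 (initialization).* Fix $0<\gamma_1<\gamma_2<1$, $0<\theta_1<1\le\theta_2<\theta_3$, and $\underline\lambda<\bar\lambda$. Take $x_0\in\mathbb R^n$, $\lambda_0\in\mathbb R^m$, and $\sigma_0,\delta_0,\mu_0>0$. Put $R_0=\max\{\|c_0\|,1\}$ and $k=0$.

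*Step 1 (termination).* Stop if $\tilde g_k=0$ and $A_k^Tc_k=0$.

*Step 2 (trial step).* Choose $B_k$, compute a step $s_k$ satisfying (5), and put

$$(x_{k+1},\mu_{k+1})=\begin{cases}(x_k+s_k,\ \theta_1\mu_k),&\rho_k\ge\gamma_2,\\ (x_k+s_k,\ \theta_2\mu_k),&\gamma_1\le\rho_k<\gamma_2,\\ (x_k,\ \theta_3\mu_k),&\rho_k<\gamma_1.\end{cases}$$

*Step 3 (penalty parameter).* If

$$\mathrm{Pred}_k<\delta_k\sigma_k\min\left\{\frac{\|c_k\|\max\{1,\|\tilde g_k\|\}}{\mu_k},\ \|c_k\|^2\right\}, \tag{6}$$

put $\sigma_{k+1}=2\sigma_k$ and $\delta_{k+1}=\delta_k/4$. Otherwise leave both parameters unchanged.

*Step 4 (multiplier).* If $\|c_{k+1}\|\le R_k$, put $R_{k+1}=R_k/2$, and let $\lambda_{k+1}$ be the projection onto $[\underline\lambda,\bar\lambda]^m$ of an exact or approximate minimizer of $\|g_k-A_k^T\lambda\|$. Otherwise put $R_{k+1}=R_k$ and $\lambda_{k+1}=\lambda_k$. Increase $k$ by one and return to Step 1.

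By construction, $\{\sigma_k\}$ is nondecreasing, $0<R_k\le R_0$, and

$$\Lambda:=\sup_k\|\lambda_k\|<\infty,\qquad \delta_k\sigma_k^2=\delta_0\sigma_0^2. \tag{7}$$

We denote the successful iterations and the iterations that increase the penalty parameter by

$$S=\{k:\rho_k\ge\gamma_1\},\qquad K=\{k:\text{(6) holds}\}.$$

## 3. Global Convergence

Throughout this section, Algorithm 2 is supposed not to terminate. The hypotheses are those of [6].

**Assumptions 1.**

(A1) The functions $f$ and $c$ are twice continuously differentiable.

(A2) The sequences $\{x_k\}$ and $\{B_k\}$ are bounded, and each $B_k$ is positive semidefinite.

We begin with two lemmas that hold whether or not $\{\sigma_k\}$ is bounded.

**Lemma 3.** *Under (A1)–(A2), there is a constant $M>0$ such that, for all $k$,*

$$\mu_k\le M\sigma_k,\qquad \|\tilde g_k\|^2\le4M\sigma_k\,\mathrm{Pred}_k. \tag{8}$$

*Proof.* The sequences $\{x_k\}$, $\{\lambda_k\}$, and $\{B_k\}$ are bounded, and $\sigma_k\ge\sigma_0$. By (2), (4), and (A1), there is therefore a constant $L>0$ such that, for all $k$,

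$$2\|\tilde g_k\|\le L\sigma_k,\qquad \|\tilde B_k\|\le L\sigma_k,\qquad \|\nabla^2\Phi_k(x)\|\le L\sigma_k\ \text{ whenever }\|x-x_k\|\le1.$$

Suppose that $\mu_k\ge L\sigma_k$. Since $\tilde B_k$ is positive semidefinite,

$$0\le\mathrm{Pred}_k\le\|\tilde g_k\|\|s_k\|-\frac{\mu_k}{2}\|s_k\|^2,$$

so $\|s_k\|\le2\|\tilde g_k\|/\mu_k\le1$. Taylor's theorem now gives

$$\Phi_k(x_k+s_k)\le\Phi_k(x_k)+\tilde g_k^Ts_k+\frac{L\sigma_k}{2}\|s_k\|^2\le m_k(s_k).$$

Hence $\rho_k\ge1$ and $\mu_{k+1}<\mu_k$. If instead $\mu_k<L\sigma_k$, then $\mu_{k+1}\le\theta_3\mu_k<\theta_3L\sigma_k$.

Since $\{\sigma_k\}$ is nondecreasing, induction yields $\mu_k\le M\sigma_k$ with $M=\max\{\mu_0/\sigma_0,\theta_3L\}$. We also have $\|\tilde B_k\|\le M\sigma_k$, so the second inequality in (8) follows from (5). $\square$

Next, let $\underline l=\inf_k l(x_k,\lambda_k)$, which is finite by (A1), (A2), and (7). Define

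$$w_k=l(x_k,\lambda_k)-\underline l+4\Lambda R_k,\qquad V_k=\frac12\|c_k\|^2+\frac{w_k}{\sigma_k}. \tag{9}$$

The sequence $\{w_k\}$ is nonnegative and bounded, and $\sigma_kV_k=\Phi_k(x_k)-\underline l+4\Lambda R_k$.

**Lemma 4.** *Under (A1)–(A2), the sequence $\{V_k\}$ converges, and $\sum_{k\in S}\mathrm{Pred}_k/\sigma_k<\infty$.*

*Proof.* Step 4 ensures that

$$l(x_{k+1},\lambda_{k+1})-l(x_{k+1},\lambda_k)=(\lambda_k-\lambda_{k+1})^Tc_{k+1}\le4\Lambda(R_k-R_{k+1}).$$

Indeed, both sides vanish if $\|c_{k+1}\|>R_k$. Otherwise the left side is at most $2\Lambda R_k$, which equals the right side. Thus

$$0\le w_{k+1}\le l(x_{k+1},\lambda_k)-\underline l+4\Lambda R_k.$$

Using $\sigma_{k+1}\ge\sigma_k$, we obtain

$$V_{k+1}\le\frac{\Phi_k(x_{k+1})-\underline l+4\Lambda R_k}{\sigma_k}=V_k-\frac{\Phi_k(x_k)-\Phi_k(x_{k+1})}{\sigma_k}.$$

The last numerator is zero for $k\notin S$ and at least $\gamma_1\mathrm{Pred}_k\ge0$ for $k\in S$. Hence $\{V_k\}$ is nonincreasing. As it is nonnegative, it converges, and summation gives $\gamma_1\sum_{k\in S}\mathrm{Pred}_k/\sigma_k\le V_0$. $\square$

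Since $\{\sigma_k\}$ is nondecreasing, it either tends to infinity or is bounded.

### 3.1. The Case of an Unbounded Penalty Parameter

In this case $K$ is infinite, so $\{x_k\}_{k\in K}$ has an accumulation point.

**Lemma 5.** *Let (A1)–(A2) hold and $\sigma_k\to\infty$. Then $\|c_k\|$ converges, and there is a constant $C$ such that*

$$\|\tilde g_k\|\le C\|c_k\|\qquad\text{for all }k\in K. \tag{10}$$

*Proof.* Since $w_k/\sigma_k\to0$, the first claim follows from (9) and Lemma 4. For $k\in K$, relations (8), (6), and (7) give

$$\|\tilde g_k\|^2\le4M\sigma_k\mathrm{Pred}_k\le4M\delta_k\sigma_k^2\|c_k\|^2=4M\delta_0\sigma_0^2\|c_k\|^2.\qquad\square$$

The next two theorems treat a positive limit and a zero limit of $\|c_k\|$.

**Theorem 6.** *Let (A1)–(A2) hold, $\sigma_k\to\infty$, and $\lim\|c_k\|>0$. Then $A_k^Tc_k\to0$ along $K$. In particular, $\liminf\|A_k^Tc_k\|=0$, and every accumulation point of $\{x_k\}_{k\in K}$ is an infeasible stationary point of $\|c(x)\|^2$.*

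*Proof.* By (4), we have $\sigma_kA_k^Tc_k=\tilde g_k-g_k+A_k^T\lambda_k$. The right side is bounded on $K$ by (10). Dividing by $\sigma_k$ proves the first claim, and the rest follows by continuity. $\square$

**Theorem 7.** *Let (A1)–(A2) hold, $\sigma_k\to\infty$, and $c_k\to0$. Then $\tilde g_k\to0$ along $K$. Every accumulation point $x^*$ of $\{x_k\}_{k\in K}$ is feasible, and it is a KKT point of (1) if it satisfies RCPLD.*

*Proof.* The first claim follows from (10), and $c(x^*)=0$ by continuity. Suppose that RCPLD holds at $x^*$, let $r=\operatorname{rank}A(x^*)$, and let $x_k\to x^*$ along $K'\subseteq K$.

By (4), the vector $g_k-\tilde g_k$ lies in the range of $A_k^T$. The matrix $[A_k^T,\ g_k-\tilde g_k]$ therefore has rank $r$ for all large $k\in K'$. Vanishing minors remain zero in the limit, so the limit matrix $[A(x^*)^T,\ \nabla f(x^*)]$ has rank at most $r$. Its first block already has rank $r$, so $\nabla f(x^*)$ lies in the range of $A(x^*)^T$. $\square$

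The rank argument is a direct proof, for equality constraints, of the result that [6] quotes from [10].

### 3.2. The Case of a Bounded Penalty Parameter

In this case $K$ is finite. For all large $k$, the test (6) fails, and $\sigma_k=\sigma$ and $\delta_k=\delta$ are constant. No constraint qualification is needed.

**Theorem 8.** *Let (A1)–(A2) hold and let $\{\sigma_k\}$ be bounded. Then $c_k\to0$, $\liminf\|\tilde g_k\|=0$, and every accumulation point of $\{x_k\}$ is a KKT point of (1).*

*Proof.* Each iteration outside $S$ multiplies $\mu_k$ by $\theta_3>1$, while $\mu_k\le M\sigma$ by Lemma 3. Hence $S$ is infinite, and Lemma 4 gives $\mathrm{Pred}_k\to0$ along $S$. For all large $k$, (8) and the failure of (6) give

$$\|\tilde g_k\|^2\le4M\sigma\,\mathrm{Pred}_k,\qquad \delta\sigma\min\left\{\frac{\|c_k\|}{M\sigma},\ \|c_k\|^2\right\}\le\mathrm{Pred}_k.$$

Therefore $\tilde g_k\to0$ and $c_k\to0$ along $S$.

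The iterate moves only at indices in $S$, so $x_k=x_j$, where $j$ is the first index in $S$ with $j\ge k$. It follows that the whole sequence $\{c_k\}$ tends to zero, and that any accumulation point $x^*$ of $\{x_k\}$ is the limit of $x_k$ along a subset of $S$. By (7), we may also assume that $\lambda_k\to\lambda^*$ along this subset. Then $c(x^*)=0$, and passing to the limit in (4) gives $\nabla f(x^*)=A(x^*)^T\lambda^*$. $\square$

## 4. Conclusions

Under (A1)–(A2), we have recovered the whole global convergence theorem of [6] from the bound $\mu_k\le M\sigma_k$ and the monotonicity of $V_k$. The statements correspond as follows.

| Result in [6] | Contained in |
|---|---|
| Lemma 5 (quoted there from [4]) | Lemma 5 |
| Theorem 6 | Theorem 6 |
| Lemma 7 and Theorem 8 | Theorem 7 |
| Lemmas 10 and 11 and Theorem 12 | Theorem 8 |

The divergent series argument of [6, Lemma 9] is no longer needed, and neither is the passage from a lower limit to a limit through interlaced subsequences in [6, Lemma 10]. The proof also identifies the relevant subsequence in each case. It consists of the iterations that increase the penalty parameter if there are infinitely many of them, and of the successful iterations otherwise.
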